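\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title{Attack Analysis for Synchronizing Oscillators:\\ A Converse Internal Model Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who knows a natural frequency of the agents can drive a leaderless linear network to infinity with a bounded, state-independent signal. We ask whether this knowledge is necessary. Suppose that the undamped part of each agent is one harmonic oscillator with a fixed input direction. We prove that no bounded state-independent attack makes the state tend to infinity for every frequency in an interval, however short the interval is. For all other stabilizable, marginally stable agents with an undamped mode, one explicit signal on a root node always succeeds. The obstruction is topological. It prevents convergence to infinity but does not keep the state bounded, and for single-input agents the attacker can confine it to a set of frequencies of Hausdorff dimension at most $2/3$. The proof also shows that the partial sums of a power series with bounded coefficients cannot tend to infinity in modulus at every point of an arc of the unit circle.
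\end{abstract}

\section{Introduction}
A leaderless multi-agent system (MAS) synchronizes through feedback of relative states. Such feedback damps the disagreement between agents, but it does not act on their common motion. Moghadam and Modares \cite{MM} showed how an attacker can exploit this. A signal that contains an undamped mode of the agents and enters at a root node sends the whole network to infinity. By analogy with regulator theory \cite{FW}, they named this the internal model principle for the attacker, and they suggested that the mode be learned by eavesdropping. A measurement of finite precision, however, locates a frequency only within an interval. This raises a question. \emph{Can one bounded signal send the network to infinity for every frequency in that interval?}

Attacks with and without an internal model are studied further in \cite{MMM,MuM}. The pole-counting argument of \cite{MM} settles the question for signals produced by a finite-dimensional autonomous linear system, but general signals can do much more. A slow sweep through resonance leaves an amplitude proportional to the square root of its duration \cite{Lewis}, so ever longer sweeps make the response unbounded on a whole band. Ensemble control steers a continuum of oscillators close to prescribed states at a terminal time \cite{Li}. Neither fact keeps the state large at \emph{all} late times. Recently, Gendelman et al.\ \cite{Gen} obtained sustained growth of order $\sqrt t$ from a frequency-modulated force, under a discrete set of resonance conditions.

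In Fourier analysis, the closest results that we know are the following. Konyagin \cite{Kon} proved that a real trigonometric series cannot converge to $+\infty$ on a set of positive measure. This does not extend to the modulus, which is what matters here (see Theorem~\ref{th:ae}). Erd\'elyi \cite{Erd}, answering a question of Chase, proved that the partial sums of a power series with unimodular coefficients cannot have modulus $(1+o(1))\sqrt n$ uniformly on the unit circle.

This paper answers the question for all measurable state-independent attacks. The main result is that the answer is negative when the agents have a single undamped oscillation (Theorem~\ref{th:main}). It also strengthens Erd\'elyi's theorem: the partial sums cannot tend to infinity at any rate, even pointwise on an arc (Corollary~\ref{co:ps}). Two constructions show where the obstruction ends. It disappears for every other type of undamped dynamics (Theorem~\ref{th:multi}), and for single-input oscillators it can be confined to a null set of frequencies (Theorem~\ref{th:ae}).

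Section 2 fixes the model. Section 3 states and proves the converse principle. Section 4 discusses its sharpness and consequences. Section 5 applies the results to the oscillator used in \cite{MM}, and Section 6 concludes.

\section{Preliminaries}
This section collects the notation and the standing assumptions.

\subsection{Graph Theory}
The $N$ agents communicate over a directed graph with weights $e_{ij}\ge0$, where $e_{ij}>0$ means that agent $i$ receives the state of agent $j$. The Laplacian is defined by $(\mathcal Ly)_i=\sum_je_{ij}(y_i-y_j)$. A root node is a node from which every node can be reached.

\begin{assum}
There is at least one root node.
\end{assum}

Then $\lambda_1=0$ is a simple eigenvalue of $\mathcal L$. Its left eigenvector $w=[p_1,\dots,p_N]^T$, normalized by $\sum_i p_i=1$, is positive on the root nodes and zero elsewhere \cite[Lemma 1]{MM}. The other eigenvalues are $\lambda_2,\dots,\lambda_N$.

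We write $\ii=\sqrt{-1}$ and $\osc=\sup-\inf$. The letters $C$ and $c_0$ denote positive constants that do not depend on time and may change from line to line. A \emph{band} is a compact interval of positive length in $(0,\infty)$. A set is \emph{meagre} if it is a countable union of nowhere dense sets.

\subsection{Distributed Consensus in MASs}
The agents and the protocol are
\begin{equation}\label{eq:net}
\dot x_i=Ax_i+B(u_i+f_i),\qquad u_i=cK\sum_je_{ij}(x_j-x_i),
\end{equation}
where $x_i\in\mathbb R^n$, and $f_i\in\mathbb R^m$ is the overall attack on agent $i$.

\begin{assum}
The pair $(A,B)$ is stabilizable and $A-c\lambda_iBK$ is Hurwitz for $i\ge2$. The eigenvalues of $A$ have nonpositive real parts. At least one lies on the imaginary axis, and all those on the axis are semisimple.
\end{assum}

Every network below satisfies Assumptions 1 and 2. We call $A$, and the network, \emph{single-tone with frequency $\omega>0$} if the imaginary-axis spectrum of $A$ consists of one simple pair $\pm\ii\omega$.

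\section{Consensus under Attack with an Uncertain Frequency}
This section reduces the network to a scalar integral, states the converse principle, and proves it by studying the phase of that integral.

\subsection{Attack Modeling}
An \emph{attack} is a measurable function of time $f=[f_1^T,\dots,f_N^T]^T$. It may act on any number of nodes. As in \cite{MM}, it is state-independent. An \emph{envelope} is a nondecreasing function $\gamma:[0,\infty)\to[1,\infty)$ with $\gamma(2t)\le C\gamma(t)$, so it grows at most polynomially. We assume that $\|f(t)\|\le C\gamma(t)$ for some envelope. The main case is that of bounded attacks, $\gamma\equiv1$. The network \emph{diverges} if its global state satisfies $\|x(t)\|\to\infty$.

\begin{lem}\label{le:red}
Let $v^TA=-\ii\omega v^T$ with $v\ne0$ and $\omega\ge0$. Put $b^T=v^TB$ and
\begin{equation}\label{eq:F}
F(t,\omega)=\int_0^te^{\ii\omega s}g(s)\,ds,
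\end{equation}
where $g=b^T\sum_ip_if_i$. Then $b\neq0$, and $\|x_i(t)\|\ge c_0|F(t,\omega)|-C\gamma(t)$ for every agent $i$. If $A$ is single-tone, then also $\|x_i(t)\|\le C|F(t,\omega)|+C\gamma(t)$.
\end{lem}
\begin{proof}
Stabilizability gives $b\ne0$. Let $\bar x=\sum_ip_ix_i$. The vector $x-\mathbf 1_N\otimes\bar x$ evolves in $\ker(w^T\otimes I_n)$. There the closed-loop eigenvalues are those of $A-c\lambda_iBK$, $i\ge2$. Hence $\|x_i-\bar x\|\le C\gamma$. Since $w^T\mathcal L=0$, we have $\dot{\bar x}=A\bar x+B\sum_ip_if_i$, and so
\[
e^{\ii\omega t}v^T\bar x(t)=v^T\bar x(0)+F(t,\omega).
\]
This gives the lower bound. In the single-tone case, $\bar x$ is determined by $v^T\bar x$, its complex conjugate, and the stable coordinates, which are $O(\gamma)$.
\end{proof}

\subsection{Converse Internal Model Principle for the Attacker}
If $\omega$ and $b$ are known, the signal $\re(\bar be^{-\ii\omega t})$ on one root node makes $|F(t,\omega)|$ grow linearly. This is the attack of \cite{MM}.

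To describe an attacker who knows only that $\omega$ lies in a band $\Omega$, define a \emph{single-tone family}. It assigns to each $\omega\in\Omega$ a single-tone network with frequency $\omega$, on a common graph, such that $b$ is independent of $\omega$ for a suitable scaling of $v$. The last condition holds automatically if $m=1$, or if $A=\omega A_1$ with $A_1$ and $B$ fixed. Gains and initial states may depend on $\omega$ arbitrarily.

\begin{thm}[Converse internal model principle]\label{th:main}
Apply the same attack, with $\|f(t)\|\le C\gamma(t)$, to each member of a single-tone family on $\Omega$. Then every subinterval of $\Omega$ of positive length contains uncountably many frequencies for which
\[
\liminf_{t\to\infty}\frac{\|x(t)\|}{\gamma(t)}<\infty .
\]
In particular, no bounded attack makes all members of the family diverge.
\end{thm}

By Lemma~\ref{le:red}, $\|x(t)\|/\gamma(t)\to\infty$ if and only if $|F(t,\omega)|/\gamma(t)\to\infty$. A set of positive measure is uncountable, and by Baire's theorem so is the complement of a meagre set in a band. Theorem~\ref{th:main} therefore follows by applying the next result to subbands of $\Omega$.

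\begin{thm}\label{th:scalar}
Let $g:[0,\infty)\to\mathbb C$ be measurable with $|g|\le C\gamma$ for an envelope $\gamma$, and define $F$ by \eqref{eq:F}. For a band $\Omega$, let
\[
\mathcal D=\{\omega\in\Omega:\ |F(t,\omega)|/\gamma(t)\to\infty\}.
\]
If $\mathcal D$ has full Lebesgue measure in $\Omega$, then $\mathcal D$ is meagre.
\end{thm}

The idea of the proof is as follows. If $\mathcal D$ is not meagre, then $F$ eventually avoids zero on some interval and has a continuous phase there. A fact about disjoint plane curves forces this phase to turn slowly. A slowly turning phase, in turn, prevents the average of $\log|F|$ over the interval from growing.

\subsection{Attack Analysis: A Winding-Number Approach}
In the first two lemmas, $P:[s_0,s_1]\to\mathbb C$ and $Q:W\to\mathbb C$ are continuous curves with disjoint images, and $W$ is a compact interval. We denote by $\Theta(s,\omega)$ a continuous argument of $P(s)-Q(\omega)$ on $[s_0,s_1]\times W$. The first lemma says that the curves cannot each wind around every point of the other.

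\begin{lem}\label{le:hull}
Either $\osc_s\Theta(s,\omega^*)\le\pi$ for some $\omega^*$, or $\osc_\omega\Theta(s^*,\omega)\le\pi$ for some $s^*$.
\end{lem}
\begin{proof}
Take a point of largest real part in the union of the two images. If it is $Q(\omega^*)$, then $P(s)-Q(\omega^*)$ stays in the closed left half-plane and avoids zero. Its continuous argument thus stays in an interval of length $\pi$. The case of a point $P(s^*)$ is symmetric.
\end{proof}

\begin{lem}\label{le:iso}
Suppose that $P$ has length at most $L$ and that $|P(s)-Q(\omega)|\ge1/2$ for all $s,\omega$. Then, with an absolute constant $C$,
\[
\Delta:=\osc_{\omega\in W}\big[\Theta(s_1,\omega)-\Theta(s_0,\omega)\big]\le C(1+L^{2/3}).
\]
\end{lem}
\begin{proof}
For $z$ off the curve $P$, let $V(z)$ be the increment of the argument of $P(s)-z$ over $[s_0,s_1]$. Thus $\Delta=\osc_W V\circ Q$. If $|z-Q(\omega)|\le1/4$, the ratio $(P(s)-z)/(P(s)-Q(\omega))$ stays within $1/2$ of $1$. Hence
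\begin{equation}\label{eq:disc}
|V(z)-V(Q(\omega))|\le\pi/3 .
\end{equation}

Close $P$ by a straight segment. The closed curve has length at most $2L$, and its winding number $\nu$ satisfies $|2\pi\nu-V|\le\pi$ almost everywhere. We use a weak form of the isoperimetric inequality of \cite{BP},
\begin{equation}\label{eq:BP}
\iint_{\mathbb C}\nu^2\le4L^2 .
\end{equation}
To see it, let $N_1(X)$ count the visits of the closed curve to the vertical line with abscissa $X$, and let $N_2(Y)$ do the same for the horizontal line with ordinate $Y$. Then $\nu(X+\ii Y)^2\le N_1(X)N_2(Y)$. The integrals of $N_1$ and $N_2$ are the total variations of the two coordinates of the curve, so each is at most $2L$.

We may assume $\Delta\ge12\pi$. The range of $V\circ Q$ is an interval of length $\Delta$. It contains an interval of length $\Delta/4$ whose points have modulus at least $\Delta/4$. Choose there at least $\Delta/(4\pi)$ values spaced by $\pi$, and for each of them a point of $Q$ at which $V$ takes that value. By \eqref{eq:disc}, the discs of radius $1/4$ about these points are disjoint, and on them $2\pi|\nu|\ge\Delta/4-4\pi/3\ge\Delta/8$ almost everywhere. Now \eqref{eq:BP} gives
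\[
\frac{\Delta}{4\pi}\cdot\frac{\pi}{16}\cdot\Big(\frac{\Delta}{16\pi}\Big)^2\le4L^2 .\qedhere
\]
\end{proof}

We return to $g$ and $F$ as in Theorem~\ref{th:scalar}. Fix $M\ge1$ such that $|g(s)|\le M\gamma(t)$ whenever $s\le2t$. The next two lemmas assume that, on a band $J=[\alpha,\beta]$,
\begin{equation}\label{eq:H}
|F(t,\omega)|\ge\gamma(t)\quad(t\ge t_0,\ \omega\in J),\qquad
\frac{|F(t,\alpha)|}{\gamma(t)}\to\infty,\qquad\frac{|F(t,\beta)|}{\gamma(t)}\to\infty .
\end{equation}
We are free to enlarge $t_0$. Let $J'$ be the closed middle half of $J$, and let $\theta$ be a continuous argument of $F$ on $[t_0,\infty)\times J$. Since $|\partial_t\theta|\le|g|/|F|$ for almost every $t$,
\begin{equation}\label{eq:lip}
|\theta(t,\omega)-\theta(s,\omega)|\le M|t-s|,\qquad \theta(t,\alpha)=o(t),\qquad\theta(t,\beta)=o(t).
\end{equation}

\begin{lem}\label{le:phase}
Under \eqref{eq:H}, $|\theta(t,\omega)|\le Ct^{11/12}$ uniformly for $t\ge t_0$ and $\omega\in J'$.
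\end{lem}
\begin{proof}
Define
\[
\tau_k=t_k^{1/4},\quad t_{k+1}=t_k+\tau_k,\quad \ell_k=\frac1{M\tau_k^2},\quad d_k(\omega)=\theta(t_{k+1},\omega)-\theta(t_k,\omega).
\]
Since $\ell_kt_k=t_k^{1/2}/M$, we can take $t_0\ge2$ so large that for all $k$
\begin{equation}\label{eq:large}
\ell_k\le|J|/8,\qquad \ell_kt_k-4\pi/3-2M\tau_k>\ell_kt_{k+1}/2 .
\end{equation}
Comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_{j\le k}\tau_j^{2/3}=\sum_{j\le k}t_j^{-1/12}(t_{j+1}-t_j)\le Ct_{k+1}^{11/12}.
\end{equation}

\emph{Step 1: one window.} Let $W=[\omega_1,\omega_1+\ell_k]\subset J$. We claim that
\begin{equation}\label{eq:A}
\osc_Wd_k\le C\tau_k^{2/3},
\end{equation}
and that
\begin{equation}\label{eq:B}
\theta(t_{k+1},\omega_1+\ell_k)-\theta(t_{k+1},\omega_1)\le\frac{\ell_kt_{k+1}}2
\quad\Longrightarrow\quad\max_W|d_k|\le C\tau_k^{2/3},
\end{equation}
where $C$ depends only on $M$. For $s\in[t_k,t_{k+1}]$ and $\omega\in W$, put
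\[
Z(s,\omega)=\frac{e^{-\ii(\omega-\omega_1)t_k}F(s,\omega)}{\gamma(t_k)},\quad
P(s)=\int_{t_k}^s\frac{e^{\ii\omega_1\eta}g(\eta)}{\gamma(t_k)}\,d\eta,\quad Q(\omega)=-Z(t_k,\omega).
\]
Then $|Z|\ge1$, the curve $P$ has length at most $M\tau_k$, and
\[
|Z-(P-Q)|\le M\int_{t_k}^s\big|e^{\ii(\omega-\omega_1)(\eta-t_k)}-1\big|\,d\eta\le\frac{M\ell_k\tau_k^2}2=\frac12 .
\]
So $|P-Q|\ge1/2$, and $P-Q$ has a continuous argument $\Theta$ with
\begin{equation}\label{eq:close}
|\Theta(s,\omega)-\theta(s,\omega)+(\omega-\omega_1)t_k|\le\pi/6 .
\end{equation}
Lemma~\ref{le:iso} now gives \eqref{eq:A}.

Next apply Lemma~\ref{le:hull}. Its second alternative, together with \eqref{eq:close}, gives
\[
\theta(s^*,\omega_1+\ell_k)-\theta(s^*,\omega_1)\ge\ell_kt_k-4\pi/3 .
\]
By \eqref{eq:lip}, the left side changes by at most $2M\tau_k$ when $s^*$ is replaced by $t_{k+1}$. In view of \eqref{eq:large}, this contradicts the hypothesis of \eqref{eq:B}. Under that hypothesis the first alternative must hold, so $|d_k(\omega^*)|\le4\pi/3$ for some $\omega^*\in W$. With \eqref{eq:A}, this proves \eqref{eq:B}.

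\emph{Step 2: the ends of the band.} Let $\omega\in[\beta-\ell_k,\beta]$. The lengths $\ell_j$ decrease, so \eqref{eq:A} gives $|d_j(\omega)-d_j(\beta)|\le C\tau_j^{2/3}$ for all $j\le k$. By \eqref{eq:sum},
\[
|\theta(t_{k+1},\omega)-\theta(t_{k+1},\beta)|\le\osc_J\theta(t_0,\cdot)+Ct_{k+1}^{11/12}.
\]
The same argument applies at $\alpha$. By \eqref{eq:lip}, $\theta(t_{k+1},\omega)=o(t_{k+1})$ uniformly for $\omega\in J$ within $\ell_k$ of an endpoint.

\emph{Step 3: comparison with a cone.} Fix $\omega_0\in J'$ and $\sigma\in\{1,-1\}$, and set
\[
h_k=\max_{\omega\in J}\Big[\sigma\theta(t_k,\omega)-\frac{t_k}2|\omega-\omega_0|\Big].
\]
Let $\hat\omega$ attain the maximum $h_{k+1}$. Suppose first that $\hat\omega$ is within $\ell_k$ of an endpoint. Then $|\hat\omega-\omega_0|\ge|J|/8$, and Step 2 gives $h_{k+1}\le0$ for $k\ge k_0$, where $k_0$ does not depend on $\omega_0$ or $\sigma$.

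Otherwise $\hat\omega+\sigma\ell_k\in J$, and maximality gives
\[
\sigma\theta(t_{k+1},\hat\omega+\sigma\ell_k)-\sigma\theta(t_{k+1},\hat\omega)\le\ell_kt_{k+1}/2 .
\]
For either sign, this is the hypothesis of \eqref{eq:B} for the window with endpoints $\hat\omega$ and $\hat\omega+\sigma\ell_k$. Hence $h_{k+1}\le h_k+|d_k(\hat\omega)|\le h_k+C\tau_k^{2/3}$.

In both cases $h_{k+1}\le\max(h_k,0)+C\tau_k^{2/3}$ for $k\ge k_0$. Moreover, $h_{k_0}\le\max_J|\theta(t_{k_0},\cdot)|$. By \eqref{eq:sum}, $\sigma\theta(t_k,\omega_0)\le h_k\le Ct_k^{11/12}$ uniformly in $\omega_0$ and $\sigma$. The times between $t_k$ and $t_{k+1}$ are covered by \eqref{eq:lip}.
\end{proof}

Let $\alpha'$ be the left endpoint of $J'$. Put $\chi(\omega)=\sin^3(\pi(\omega-\alpha')/|J'|)$ on $J'$ and $\chi=0$ elsewhere. This function is nonnegative and $C^2$, and $\chi''\ge-\kappa^2\chi$ with $\kappa=\sqrt3\,\pi/|J'|$. Since $F(t,\cdot)$ is entire, we can define
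\[
\Phi(t,y)=\int\chi(\omega)\log|F(t,\omega+\ii y)|\,d\omega,\qquad t\ge t_0,\ y\ge0 .
\]

\begin{lem}\label{le:log}
Under \eqref{eq:H}, $\Phi(2t,0)\le\Phi(t,0)+Ct^{-1/24}$ for all large $t$.
\end{lem}
\begin{proof}
Choose $a>0$ such that $\int_0^{2t}|g|\le t^a$ for large $t$. Then $|F(t,\cdot)|$ and $|F(2t,\cdot)|$ are at most $t^a$ in the closed upper half-plane. Let $0<y\le1$.

We first compare $\Phi(2t,0)$ with $\Phi(2t,y)$, using Carleman's device of a differential inequality for a weighted mean. The function $\Psi=a\log t-\log|F(2t,\cdot)|$ is nonnegative and superharmonic in the upper half-plane. Put $U(y)=\int\chi(\omega)\Psi(\omega+\ii y)\,d\omega$. This function is continuous, because $\Psi$ has only isolated logarithmic singularities. It is smooth near $y=0$, because $F(2t,\cdot)$ has no zero on $J'$. In the sense of distributions on $y>0$,
\[
U''(y)\le-\int\chi''(\omega)\Psi(\omega+\ii y)\,d\omega\le\kappa^2U(y).
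\]
Variation of constants gives $U(y)\le U(0)\cosh\kappa y+U'(0)\kappa^{-1}\sinh\kappa y$. Here $0\le U(0)\le C\log t$, since $|F|\ge1$ on $J$. The Cauchy--Riemann equations and Lemma~\ref{le:phase} give
\[
U'(0)=\int\chi(\omega)\,\partial_\omega\theta(2t,\omega)\,d\omega=-\int\chi'(\omega)\,\theta(2t,\omega)\,d\omega\le Ct^{11/12}.
\]
Therefore
\begin{equation}\label{eq:up}
\Phi(2t,0)-\Phi(2t,y)=U(y)-U(0)\le C\big(y^2\log t+yt^{11/12}\big).
\end{equation}

We next compare $\Phi(2t,y)$ with $\Phi(t,0)$. At height $y$ we have $|F(2t,\cdot)-F(t,\cdot)|\le t^ae^{-ty}$. The function $\log^+=\max(\log,0)$ is $1$-Lipschitz, so at that height
\[
\log|F(2t,\cdot)|\le\log^+|F(t,\cdot)|+t^ae^{-ty}.
\]
The function $\log^+|F(t,\cdot)|$ is continuous, subharmonic and bounded by $a\log t$ in the closed upper half-plane. It is thus at most the Poisson integral of its boundary values, and on $J$ these values equal $\log|F(t,\cdot)|$. The Poisson kernel $\Pi_y(\eta)=y/(\pi(\eta^2+y^2))$ satisfies
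\[
\|\Pi_y*\chi-\chi\|_{L^1}\le C\int\Pi_y(\eta)\min(|\eta|,1)\,d\eta\le Cy\log(2/y).
\]
Integrating against $\chi$, we obtain
\begin{equation}\label{eq:down}
\Phi(2t,y)\le\Phi(t,0)+Cy\log(2/y)\log t+Ct^ae^{-ty}.
\end{equation}
Add \eqref{eq:up} and \eqref{eq:down}, and take $y=t^{-23/24}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scalar}]
The set $\mathcal D$ is covered by the closed sets
\[
\Omega_q=\{\omega\in\Omega:\ |F(t,\omega)|\ge\gamma(t)\text{ for all }t\ge q\},\qquad q=1,2,\dots
\]
Suppose that $\mathcal D$ has full measure and is not meagre. Then some $\Omega_q$ contains an interval, in which we can choose points $\alpha<\beta$ of $\mathcal D$. Thus \eqref{eq:H} holds on $J=[\alpha,\beta]$. By Lemma~\ref{le:log}, the sequence $\Phi(2^k,0)$ is bounded above. For large $k$ its integrands $\chi\log|F(2^k,\cdot)|$ are nonnegative, and they tend to infinity almost everywhere on $J'$. This contradicts Fatou's lemma.
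\end{proof}

\section{Discussion}
This section determines what an attacker can still achieve without the frequency, and then records a consequence for power series.

\subsection{Attack on agents that are not single-tone}
We use the classical passage through resonance \cite{Lewis}. The sweeps are arranged so that each one outweighs all earlier ones, and so that two modes are never in resonance at the same time.

Let $\phi(u)=-u-\log(1-u)$ on $[0,1)$. Then $\phi''\ge1$, and for $\omega>0$ the equation $\phi'(u)=\omega$ has the solution $u_\omega=\omega/(1+\omega)$. Fix complex numbers $\xi_k$ with $3/4\le|\xi_k|\le1$, for instance $\xi_k=1$. For $k\ge1$ and $1\le j\le m$, put $S_{kj}=(m+j-1)9^k$. Define $\psi(t)\in\mathbb R^m$ by
\begin{equation}\label{eq:psi}
\psi_j(t)=(1+t)^{-j/(2m+1)}+
\begin{cases}
k^{1-j}\re\big(\xi_ke^{-\ii9^k\phi(u)}\big),& t=S_{kj}+9^ku,\ \ 0\le u<1,\\
0,&\text{at all other times.}
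\end{cases}
\end{equation}
Thus $|\psi_j|\le2$. Let $F_j$ be the integral \eqref{eq:F} with $g=\psi_j$. Sweep $k$ of channel $j$ passes the frequency $\omega$ at the time $T_{kj}(\omega)=(m+j-1+u_\omega)9^k$.

\begin{lem}\label{le:sweep}
For each band $\Omega$ there are $c_0,C,\Lambda,k_0$, independent of $(\xi_k)$, with the following property. For $\omega\in\Omega$, $k\ge k_0$ and $S_{kj}\le t\le S_{k+1,j}$,
\[
|F_j(t,\omega)|\le C3^kk^{1-j},\qquad\text{and}\qquad
|F_j(t,\omega)|\ge c_03^kk^{1-j}\ \text{ if }\ |t-T_{kj}(\omega)|\ge\Lambda3^k .
\]
\end{lem}
\begin{proof}
We use van der Corput's estimates \cite[Ch.~VIII, \S1]{Stein}. For a smooth real phase $\varphi$ on an interval, $|\int e^{\ii L\varphi}|$ is at most $8L^{-1/2}$ if $|\varphi''|\ge1$. It is at most $3/(L\delta)$ if $\varphi'$ is monotone and $|\varphi'|\ge\delta$.

Put $L=9^k$ and $I(u,\omega)=L\int_0^ue^{\ii L(\omega\eta-\phi(\eta))}d\eta$. Up to the time $S_{kj}+Lu$, sweep $k$ contributes to $F_j$ the amount
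\begin{equation}\label{eq:block}
\tfrac12k^{1-j}e^{\ii\omega S_{kj}}\big[\xi_kI(u,\omega)+\overline{\xi_kI(u,-\omega)}\big].
\end{equation}
Here $|I(u,\omega)|\le8\sqrt L$ and $|I(u,-\omega)|\le3/\omega$. Any interval on which $|\eta-u_\omega|\ge\Lambda/\sqrt L$ contributes at most $3\sqrt L/\Lambda$ to $I(u,\omega)$. On $|\eta-u_\omega|\le\Lambda/\sqrt L$, Taylor's formula reduces the integral to a Fresnel integral. Letting $L$ and then $\Lambda$ tend to infinity gives, uniformly on $\Omega$,
\[
\frac{|I(1,\omega)|}{2\sqrt L}\to\mu:=\frac{\sqrt{\pi/2}}{1+\omega}.
\]
The first term of \eqref{eq:psi} is positive and decreasing, so it contributes $O(1)$ to $F_j$ at all times.

Write $R_k=3^kk^{1-j}$, so that $R_{k-1}/R_k\to1/3$. The complete sweep $k$ contributes a term of modulus $(|\xi_k|\mu+o(1))R_k$. Since $\sum_{l\ge1}3^{-l}=\frac12$ and $\frac34\cdot\frac13-\sum_{l\ge2}3^{-l}=\frac1{12}$,
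\[
(\mu/12-o(1))R_k\le|F_j(S_{kj},\omega)|\le(\mu/2+o(1))R_k .
\]
With \eqref{eq:block}, this gives the upper bound. Before the time $T_{kj}(\omega)-\Lambda3^k$, sweep $k$ has contributed at most $3R_k/(2\Lambda)+O(1)$. After the time $T_{kj}(\omega)+\Lambda3^k$, it has contributed its complete value up to the same error. As $\frac34-\frac12>\frac1{12}$, in both cases
\[
|F_j(t,\omega)|\ge\big(\mu/12-3/(2\Lambda)-o(1)\big)R_k .
\]
A large $\Lambda$ gives the lower bound.
\end{proof}

\begin{thm}\label{th:multi}
Suppose that $A$ is not single-tone. Inject \eqref{eq:psi} into one root node and leave the other nodes intact. Then, for every initial state and every agent $i$,
\[
\|x_i(t)\|\ge c_0\sqrt t\,(\log t)^{1-m}\qquad\text{for all large }t .
\]
\end{thm}
\begin{proof}
By Lemma~\ref{le:red}, it suffices to bound $|\sum_lb_lF_l(t,\omega)|$ from below, at each large time, for one of finitely many undamped left eigenvectors. Call the position $j$ of the first nonzero entry of $b$ the index of the eigenvector.

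Suppose that $A$ is singular. The bound $|I(u,0)|\le8\sqrt L$ gives
\[
F_l(t,0)=\frac{t^{1-l/(2m+1)}}{1-l/(2m+1)}+O(\sqrt t).
\]
The exponents decrease with $l$ and exceed $1/2$. Hence the term $l=j$ dominates, and the claim follows.

Otherwise $A$ has two distinct positive frequencies, or a positive frequency whose left eigenspace has dimension at least two. In the latter case $v\mapsto b$ is injective on the eigenspace, so elimination gives two eigenvectors with different indices. In both cases we obtain two eigenvectors whose pairs of frequency and index, $(\omega,j)$ and $(\omega',j')$, differ.

By Lemma~\ref{le:sweep}, for large $k$ and $S_{kj}\le t\le S_{k+1,j}$, the first eigenvector satisfies
\[
\Big|\sum_lb_lF_l(t,\omega)\Big|\ge c_0|b_j|3^kk^{1-j}-C3^kk^{-j}
\]
outside the window $|t-T_{kj}(\omega)|<\Lambda3^k$. The same holds for the second eigenvector with its own windows. The numbers $m+j-1+u_\omega$ and $m+j'-1+u_{\omega'}$ are distinct and lie in $(m,2m)$. So the two families of windows are eventually disjoint, and one of the two bounds applies at every large time.
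\end{proof}

\begin{cor}\label{co:class}
Replace $A$ in \eqref{eq:net} by $\eta A$, where $|\eta-1|\le\varepsilon$ and $\varepsilon\in(0,1)$ is small enough to preserve Assumption 2. There is a bounded attack that makes all these networks diverge if and only if $A$ is not single-tone.
\end{cor}
\begin{proof}
If $A$ is single-tone, these networks form a single-tone family and Theorem~\ref{th:main} applies. Otherwise Theorem~\ref{th:multi} applies to each of them, and \eqref{eq:psi} does not depend on $\eta$.
\end{proof}

\begin{rem}
For $m=1$ the rate $\sqrt t$ in Theorem~\ref{th:multi} cannot be improved in general. For any bounded $g$, Plancherel's theorem gives $\int_{\mathbb R}|F(t,\omega)|^2d\omega\le Ct$. By Fatou's lemma, $\liminf_t(|F(t,\omega)|^2+|F(t,\omega')|^2)/t$ is finite for almost every pair of frequencies $(\omega,\omega')$.
\end{rem}

\subsection{Attack on single-tone agents}
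By Theorem~\ref{th:scalar}, the frequencies at which a bounded attack fails cannot form a set that is both null and meagre. We now show that each property alone can be achieved.

\begin{thm}\label{th:ae}
Let $m=1$, and draw the $\xi_k$ independently and uniformly from the annulus $3/4\le|\xi|\le1$. Almost surely there is a set $\mathcal N\subset(0,\infty)$ of Hausdorff dimension at most $2/3$ such that \eqref{eq:psi}, injected into one root node, makes every single-input single-tone network with frequency outside $\mathcal N$ diverge.
\end{thm}
\begin{proof}
It suffices to treat one band $\Omega$. Write $F=F_1$ and $H_k(\omega)=\min\{|F(t,\omega)|:9^k\le t\le9^{k+1}\}$. We claim that for large $k$,
\begin{equation}\label{eq:ball}
\Pr\{H_k(\omega)\le\rho\}\le C\rho3^{-k}\qquad(\omega\in\Omega,\ \rho\ge1).
\end{equation}
We may assume that $\rho3^{-k}$ is below a small constant. By Lemma~\ref{le:sweep}, only the window $|t-T_{k1}(\omega)|\le\Lambda3^k$ then matters. There \eqref{eq:block} gives
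\[
F(t,\omega)=F(9^k,\omega)+\xi_kY(t)+O(1),
\]
where $Y$ is deterministic and $\frac12$-Lipschitz. The term $F(9^k,\omega)$ is independent of $\xi_k$ and has modulus at least $c_03^k$.

Sample the window at $O(3^k/\rho)$ times, with gaps at most $\rho$. If $H_k(\omega)\le\rho$, then $|F(9^k,\omega)+\xi_kY(t)|\le C\rho$ at some sample. This forces $|Y(t)|\ge c_03^k/2$. Given the earlier coefficients, it therefore confines $\xi_k$ to a disc of radius $C\rho3^{-k}$. Summing the probabilities of these discs proves \eqref{eq:ball}.

Integration by parts gives $\partial_\omega F(t,\omega)=\ii tF(t,\omega)-\ii\int_0^tF(s,\omega)\,ds$. By Lemma~\ref{le:sweep}, $H_k$ is thus $C27^k$-Lipschitz on $\Omega$. Divide $\Omega$ into $27^k$ equal intervals, and mark those that contain a point with $H_k\le k$. At the midpoint of a marked interval, $H_k\le Ck$. By \eqref{eq:ball}, the expected number of marked intervals is at most $Ck9^k$.

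For every $d>2/3$, the series $\sum_kk9^k27^{-kd}$ converges. So, almost surely, the points that lie in marked intervals for infinitely many $k$ form a set of dimension at most $2/3$. At all other points $|F(t,\omega)|\to\infty$, and Lemma~\ref{le:red} applies.
\end{proof}

\begin{exmp}
The failure set can instead be meagre. Let $(\omega_k)_{k\ge1}$ be dense in $(0,\infty)$, and take $g(t)=(1+t)^{-1}\sum_k2^{-k}\cos\omega_kt$. Then
\[
\re F(t,\omega)=\sum_k2^{-k-1}\big[G(t,\omega-\omega_k)+G(t,\omega+\omega_k)\big],\qquad G(t,\delta)=\int_0^t\frac{\cos\delta s}{1+s}\,ds .
\]
For $\delta\ne0$, the lobes of the integrand after its first zero alternate in sign and decrease in area, and the first of them has area less than $2$. Hence $G\ge-2$ always, and $G\ge\frac12\log(1/|\delta|)-2$ for $t\ge1/|\delta|$. Also $G(t,0)\to\infty$. It follows that for every $k$,
\[
\liminf_{t\to\infty}\re F(t,\omega)\ge2^{-k-2}\log\frac1{|\omega-\omega_k|}-2 .
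\]
So $|F(t,\omega)|\to\infty$ whenever $|\omega-\omega_k|<e^{-4^k}$ for infinitely many $k$. These frequencies form a dense $G_\delta$ set.
\end{exmp}

\begin{exmp}
The normalization by $\gamma$ in Theorem~\ref{th:main} cannot be removed. Let $\gamma$ be an unbounded, concave $C^1$ envelope, such as $\log(e+t)$, and take $g=\gamma$. Integration by parts gives $F(t,\omega)=\gamma(t)e^{\ii\omega t}/(\ii\omega)+O(1)$. The state then grows like $\gamma(t)$ at every frequency. By Theorem~\ref{th:main}, no attack with this envelope guarantees a higher order of growth on a band.
\end{exmp}

\begin{rem}
Theorem~\ref{th:main} limits what an attacker can guarantee, and it should not be read as a safety certificate. By Lemma~\ref{le:sweep}, the signal \eqref{eq:psi} makes the state unbounded even at the frequencies where it does not tend to infinity. The theorem also does not cover attackers who keep measuring the state and feed it back.
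\end{rem}

\subsection{Sampled attacks and power series}
Piecewise constant attacks give a statement about power series.

\begin{cor}\label{co:ps}
Let $(a_k)$ be a bounded complex sequence. Every arc of the unit circle of positive length contains uncountably many points $z$ with
\[
\liminf_{q\to\infty}\Big|\sum_{k=0}^qa_kz^k\Big|<\infty .
\]
\end{cor}
\begin{proof}
Take $g=a_k$ on $[k,k+1)$. Then
\[
F(q+1,\omega)=\frac{e^{\ii\omega}-1}{\ii\omega}\sum_{k=0}^qa_ke^{\ii k\omega},
\]
and $F$ changes by a bounded amount between consecutive integer times. Apply Theorem~\ref{th:scalar} with $\gamma\equiv1$ to a band in $(0,2\pi)$ that is mapped into the arc.
\end{proof}

\section{Illustrative Example}
This section applies the results to a concrete network. They concern infinite time and small sets of frequencies, so we treat the example analytically and report no simulation. Take a connected undirected graph, $c>0$, and
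\[
A_\omega=\begin{bmatrix}0&-\omega\\ \omega&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad K=B^T .
\]
The agents simulated in \cite{MM} have $\omega=1$. The characteristic polynomial of $A_\omega-c\lambda_iBK$ is $s^2+c\lambda_is+\omega^2$, so Assumption 2 holds. We may take $v=[1,-\ii]^T$ and $b=1$.

Suppose that eavesdropping has shown that $|\omega-1|\le\varepsilon$, with $0<\varepsilon<1$. The attack $\sin t$ on one node makes the network diverge only for $\omega=1$. The attack of Theorem~\ref{th:ae} does so for almost every $\omega$. By Theorem~\ref{th:main}, no bounded attack does so for all admissible $\omega$, even if it acts on every node and $\varepsilon$ is arbitrarily small.

Now give each agent a second oscillator. Let $A=\operatorname{diag}(A_\omega,A_{\omega'})$ with distinct $\omega,\omega'>0$, and let $B=[1,0,1,0]^T$ and $K=B^T$. Since $A$ is skew-symmetric and $(A,B)$ is controllable, LaSalle's principle gives Assumption 2. By Theorem~\ref{th:multi}, the signal \eqref{eq:psi} on one node now gives $\|x_i(t)\|\ge c_0\sqrt t$ for all agents and all large $t$, with no information about either frequency.

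\section{Conclusion}
We have determined when a bounded, state-independent attack needs an exact natural frequency to guarantee that the network \eqref{eq:net} tends to infinity. Under Assumptions 1 and 2, it does so precisely when the undamped part of the agent is one harmonic oscillator. In that case every such attack fails at uncountably many frequencies in every band. For a single input, the failure set can have Hausdorff dimension at most $2/3$. We do not know whether this bound is optimal, or whether the dimension must be positive.

\end{document}
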